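# Communication Limits of Decentralized Multi-Task Learning with a Shared Subspace on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In decentralized multi-task learning based on extreme learning machines (ELMs), $m$ agents learn $L$-dimensional output weights that lie in an unknown $r$-dimensional subspace. We study the minimax risk under Gaussian noise on an arbitrary undirected network, where each link has its own bit budget and interaction is unrestricted. We first derive a lower bound as a maximum over partitions of the network. We then attain it within a constant factor, without task diversity, provided that the local estimates satisfy a spectral noise condition. This condition holds for well-conditioned hidden layers. It also holds for isotropic sub-Gaussian features with at least $\log m$ samples per task, if the noise is not weaker than the signal. For $L\ge r^2$, it suffices to enlarge the budgets by a polylogarithmic factor. For $L\ge m$ and bounded signal-to-noise ratio per hidden node, a factor $O(\log m)$ suffices, apart from an overhead independent of $L$. We prove that this factor is necessary on a line. As a consequence, for $L\ge r^2$ and up to logarithms, centralized accuracy is reached with $rL$ bits per link on a ring, $\sqrt r\,L$ on a two-dimensional torus and $L$ on a bounded-degree expander. Below these loads, cooperation gains at most a constant factor.

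## I. Introduction

Related tasks with few samples can be learned more accurately together than alone. When the tasks belong to different machines, this gain must be paid for with communication. In [1], Ye, Xiao and Skoglund give each agent an ELM [2] with $L$ hidden nodes and output weights $\beta_t=UA_t$, where $U\in\mathbb R^{L\times r}$ is shared. Their DMTL-ELM algorithm sends a copy of $U$ over every link in every iteration. Their experiments show that the width $L$ trades communication load against accuracy. This raises a basic question: what accuracy is possible on a given network with given link budgets?

Statistical rates for learning a shared subspace without bit constraints are obtained in [3]–[5]. Master-slave algorithms are given in [6], and the estimator of [4] needs only $O(L)$ real numbers from each agent. Fully decentralized algorithms with recovery guarantees are developed in [7], [8], and for principal component analysis in [9]. Like [1], they exchange entire $L\times r$ matrices between neighbours.

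Sharp communication bounds are known for single-task estimation [10], [11] and for low-rank approximation [12] with a coordinator or a blackboard. For general networks, cut-set converses for computing one common function are proved in [13], [14]. Reference [15] shows that distortion accumulates along a tree, so such converses can be loose. Topology-dependent bounds with logarithmic gaps are known for computing prescribed functions [16], [17]. In multi-task learning, however, each agent wants a different vector, and the relations among these vectors are unknown. We are not aware of matching bounds for this problem on general networks.

The contributions of this paper are as follows.

- We prove a partition lower bound for every network, every assignment of budgets and every interactive protocol (Theorem 1). A set $S$ of agents needs about $L\min\{|S|,r\}$ bits across its boundary to benefit from the others.
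- Under a noise condition (Assumption 2), we show that this is the only obstruction. The bound is attained after multiplying the budgets by $1+r^2/L$ times a polylogarithm (Theorem 2).
- For $L\ge m$ and bounded signal-to-noise ratio per hidden node, we reduce the factor to $O(\log m)$, with an overhead of $O(m^4\log m)$ bits per link (Theorem 3). No smaller order works on all networks (Theorem 4).
- Up to logarithms, we find the critical load of standard topologies for $L\ge r^2$, and the optimal hidden width on tori in a sequence model (Corollaries 1 and 2).

Section II formulates the problem. Section III gives the bounds and algorithms, and Section IV evaluates them on typical networks. Section V concludes.

## II. Multi-Task Learning with Limited Communication

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $X_S$ for the columns of $X$ indexed by $S$. Logarithms are to base 2. Unless stated otherwise, $C$ is an absolute constant that may change between occurrences.

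### A. The ELM model

All agents use the same $L$ hidden nodes. Agent $t$ holds a hidden layer output matrix $H_t$ and labels
$$T_t=H_t\beta_t+\sigma\varepsilon_t,\qquad \mathbb E\|H_t\|_F^2\le nL. \tag{1}$$
The vectors $\varepsilon_t$ are standard Gaussian. All $H_t$ and $\varepsilon_t$ are independent, with laws that do not depend on the weights. For $n$ i.i.d. samples of whitened features, the normalization in (1) holds and $\|\hat\beta_t-\beta_t\|^2$ is the excess testing error. Put $\tau^2=\sigma^2/n$.

Let $m\ge2$ and $1\le r\le\min\{L,m\}$. The matrix $B=[\beta_1,\dots,\beta_m]$ belongs to
$$\Theta=\{B:\ \operatorname{rank}B\le r,\ \max_t\|\beta_t\|\le R\}.$$
No condition is placed on its singular values.

### B. Problem formulation

**Assumption 1.** The network $\mathcal G=(\mathcal V,\mathcal E)$ on the $m$ agents is undirected and connected. Link $e$ has a budget of $c_e\ge1$ bits.

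The agents know the network and the model parameters, and they have common randomness. A *protocol* uses this randomness to fix a finite schedule of one-bit transmissions, with at most $c_e$ of them on link $e$. Each bit, and each final output $\hat\beta_t$, may depend on the agent's data, the randomness and the bits it has received. The minimax risk is
$$\mathcal R(c)=\inf_{\text{protocols}}\ \sup_{B\in\Theta}\ \frac1m\sum_t\mathbb E\|\hat\beta_t-\beta_t\|^2 .$$
We always project the outputs onto the ball of radius $R$, which cannot increase the error.

The next assumption is used only for upper bounds.

**Assumption 2.** Each agent can compute $z_t\in\mathbb R^L$ from its own data such that, for some $\kappa\ge1$, the matrix $\Xi=[z_1,\dots,z_m]-B$ satisfies
$$\mathbb E\|\Xi_S\|^2\le\kappa\tau^2(L+|S|)\qquad\text{for all }S\subseteq\mathcal V,\ B\in\Theta .$$

**Proposition 1.** Assumption 2 holds in each of the following cases.

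(a) Each $H_t$ satisfies $H_t^TH_t\succeq nI/2$ with probability at least $1-\tau^2/R^2$. Then $\kappa=C$.

(b) Each $H_t$ has $n$ i.i.d. isotropic sub-Gaussian rows. Then $\kappa=C(1+R^2/\sigma^2)(1+n^{-1}\log m)$, where $C$ depends on the sub-Gaussian constant.

*Proof.* See Appendix A. ∎

By the matrix Chernoff bound, (a) covers any activation function whose whitened features have squared norm $O(L)$, once $n\ge CL\log(2+LR^2/\tau^2)$. Case (b) allows $n\ll L$.

## III. Communication and Accuracy on Arbitrary Networks

### A. The partition bound

For nonempty $S\subseteq\mathcal V$, let $c(\partial S)$ be the total budget of the links leaving $S$. Put
$$\rho(S)=\min\{|S|,r\},\qquad \psi(S)=\min\{|S|R^2,\ \tau^2L\rho(S)\}.$$
With the maximum taken over all partitions $\mathcal P$ of $\mathcal V$, define
$$\Psi(c)=\max_{\mathcal P}\sum_{S\in\mathcal P}\psi(S)\,4^{-c(\partial S)/(L\rho(S))},\qquad 
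\Phi(c)=\min\{R^2,\tau^2r\}+\frac{\Psi(c)}m. \tag{2}$$
The same sum over any family of disjoint nonempty sets is at most $\Psi(c)$. We will also use
$$\psi(S)=a\min\{|S|,k_0\},\qquad a=\min\{R^2,\tau^2L\},\qquad k_0=\tau^2Lr/a\ge r.$$
Here $a$ is the order of the risk of learning alone. Indeed, under Assumption 2, the better of the estimators $0$ and $z_t$ has risk at most $2\kappa a$.

**Theorem 1.** Under (1) and Assumption 1, $\mathcal R(c)\ge\Phi(c)/25$.

*Proof.* We use a cut-set argument as in [13], [14]. Let $\theta$ be uniform on $[-x_0,x_0]^p$. Suppose it is estimated from an independent random matrix $G$, the vector $G\theta+\sigma\varepsilon$, and $b$ further bits. By the Gaussian channel bound and concavity, the mutual information is at most
$$b+\frac p2\log\Big(1+\frac{x_0^2\,\mathbb E\|G\|_F^2}{3\sigma^2p}\Big).$$
The Shannon lower bound therefore gives
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{2px_0^2}{\pi e}\cdot\frac{4^{-b/p}}{1+x_0^2\,\mathbb E\|G\|_F^2/(3\sigma^2p)}. \tag{3}$$

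Fix a partition. Draw $u_1,\dots,u_r$ independently and uniformly from $[-R/\sqrt L,R/\sqrt L]^L$. Within each part, assign these vectors cyclically as the weights $\beta_t$.

Consider a part $S$, with $k=|S|$ and $\rho=\rho(S)$. Its outputs depend only on its data, the common randomness and the bits crossing its boundary. They contain $\lfloor k/\rho\rfloor\ge k/(2\rho)$ disjoint estimates of $\theta=(u_1,\dots,u_\rho)$. Apply (3) with $p=\rho L$ and $\mathbb E\|G\|_F^2\le knL$. The total error in $S$ is at least
$$\frac{kR^2}{\pi e}\cdot\frac{4^{-c(\partial S)/(\rho L)}}{1+kR^2/(3\tau^2\rho L)}\ge\frac3{4\pi e}\,\psi(S)\,4^{-c(\partial S)/(\rho L)}.$$
Hence $\mathcal R(c)\ge\frac3{4\pi e}\Psi(c)/m$.

Next choose $r$ coordinates whose columns in $H_1,\dots,H_m$ have total expected squared norm at most $mnr$. Draw the $\beta_t$ independently and uniformly from the cube of half-width $R/\sqrt r$ on these coordinates. The other agents' data are now independent of the weights and data of agent $t$. Apply (3) with $b=0$ and average over $t$ by Jensen's inequality. This gives $\mathcal R(c)\ge\frac3{4\pi e}\min\{R^2,\tau^2r\}$. Averaging the two bounds proves the claim. ∎

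### B. Learning without agreement on the subspace

Agreement on $U$ requires each agent to learn $rL$ numbers, whereas (2) charges a single agent only about $L$ bits. We therefore spread the rows of the subspace estimate over $r$ agents. We use the following routing theorem, which builds on [18].

**Proposition 2** (Harrelson, Hildrum and Rao [19])**.** There is a laminar family $\mathcal L$ of subsets of $\mathcal V$, containing $\mathcal V$, with the following property. Suppose that pairwise demands total at most $c(\partial S)$ across each $S\in\mathcal L$. Then they can be routed fractionally with load at most $\chi c_e$ on each link, where $\chi=C\log^2m\,\log\log(4m)$.

Call $S\in\mathcal L$ a *bottleneck* if $c(\partial S)\le L\rho(S)$. In particular, $\mathcal V$ is a bottleneck. A *cluster* consists of the agents that have the same smallest bottleneck containing them.

> **Algorithm 1: Sliced subspace iteration**
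> 1. Order the agents so that every set in $\mathcal L$ is an interval.
> 2. In clusters with fewer than $k_0$ agents, learn locally.
> 3. In every other cluster, run the protocol of Lemma 2 in the induced order.
> 4. Route the messages by Proposition 2.

**Lemma 1** (Cost of clustering)**.** The clusters $K$ satisfy $\sum_K\psi(K)\le52\Psi(c)$.

*Proof.* See Appendix B. ∎

Put $N=2mL+R/\tau$.

**Lemma 2** (Learning within a cluster)**.** Let Assumption 2 hold, and let $K$ be an ordered set of at least $r$ agents that can address each other directly. There is a protocol with a fixed schedule and total expected error at most $C\kappa\tau^2r(L+|K|)$. It sends messages only between agents fewer than $2r$ positions apart. Each agent sends and receives at most $M=C(L+r^2)\log^2N$ bits.

*Proof.* See Appendix C. ∎

**Theorem 2.** Under Assumptions 1 and 2,
$$\mathcal R(\Lambda c)\le C\kappa\,\Phi(c),\qquad \Lambda=C(1+r^2/L)\,\chi\log^2N .$$

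*Proof.* If $\tau^2r\ge R^2$, output zero. Otherwise run Algorithm 1. Each cluster has total expected error at most $C\kappa(\psi(K)+\tau^2r|K|)$, so Lemma 1 gives the risk bound.

It remains to check the loads. No bottleneck splits a cluster. Any other $S\in\mathcal L$ splits at most one cluster $K$, namely that of the smallest bottleneck containing $S$. Since $S\cap K$ is an interval of $K$, at most $\min\{|S|,4r\}$ of its agents communicate across $\partial S$. The demand across $S$ is thus at most
$$4M\rho(S)\le(4M/L)\,c(\partial S).$$
Proposition 2 gives fractional loads at most $4\chi Mc_e/L$.

Choose a path for each bit independently according to this flow. By the Chernoff bound, some choice has load at most $8\chi Mc_e/L+C\log m\le\Lambda c_e$ on every link. ∎

### C. Communication efficient learning with a wide hidden layer

When $L$ is large, different hidden nodes can use different routes and different clusters. This reduces the loss to one logarithm. Put $g=\lceil\log 2m\rceil$. A *plan* $\omega$ consists of:

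- a forest on a set of agents called *hubs*, with a simple path in $\mathcal G$ for each forest edge;
- a precision $\lambda_t\in\{0,\dots,g\}$ for each agent;
- for each agent with $\lambda_t\ge1$, a simple *access path* to a hub.

The agents whose access paths end in the same tree form a cluster of the plan. Define
$$\operatorname{err}(\omega)=k_0\cdot\#\{\text{trees}\}+\sum_t4^{-\lambda_t},$$
$$\operatorname{load}_e(\omega)=r\cdot\#\{\text{forest paths through }e\}+\frac1g\sum_{t:\ \text{access path uses }e}\lambda_t .$$

**Lemma 3** (Mixture of plans)**.** If $k_0\le m$, there is a distribution $(\pi_\omega)$ on at most $m^2$ plans such that
$$\sum_\omega\pi_\omega\operatorname{err}(\omega)\le C\Psi(c)/a,\qquad \sum_\omega\pi_\omega\operatorname{load}_e(\omega)\le Cc_e/L\quad\text{for all }e.$$

*Proof.* See Appendix D. ∎

We quantize by randomized rounding, as in [20]. Put $\delta=m^{-2}$.

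**Lemma 4** (Quantization with precision $\lambda\ge1$)**.** A vector $v\in\mathbb R^p$ with $\|v\|\le4m^2$ can be randomly encoded in $C(\lambda p+g)$ bits so that $\mathbb E\hat v=v$ and $\|\hat v-v\|\le2^{-\lambda}\max\{\|v\|,\delta\}$.

*Proof.* Send the least integer $j\ge0$ with $2^j\delta\ge\|v\|$. Round each coordinate without bias to an adjacent multiple of $2^{j-\lambda-1}\delta/\sqrt p$. The resulting integer vector has $\ell_1$-norm at most $(2^{\lambda+1}+1)p$, and there are at most $2^{C\lambda p}$ such vectors. ∎

In Algorithm 2, we scale so that $\tau^2L=1$. We write $x[J]$ for the rows of $x$ in $J$.

> **Algorithm 2: Time sharing over hidden nodes**
> 1. Replace $z_t$ by zero if $\|z_t\|>2m$.
> 2. Draw a common $p\times L$ matrix $\Pi$ with i.i.d. $\mathcal N(0,1/p)$ entries, where $p=Cm$. Broadcast each $\Pi z_t$ along a spanning tree with precision $2g$, sending zero if its norm exceeds $4m$. Let $Y$ be the decoded matrix.
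> 3. For each cluster $K$ of each plan, let $V_K$ consist of the leading $\rho(K)$ right singular vectors of $Y_K$. Denote its rows by $v_t^T$.
> 4. Split $[0,1)$ into intervals of lengths $\pi_\omega$ and draw a common uniform $\vartheta$. Put hidden node $l$ in $J_\omega$ if $\vartheta+l/L \pmod 1$ lies in the interval of $\omega$.
> 5. For each plan with $J=J_\omega\ne\emptyset$, and each of its clusters $K$:
>    - Agent $t\in K$ sends $z_t[J]$ to its hub with precision 1. Call the result $\hat z_t$.
>    - The hubs sum $\hat z_tv_t^T$ towards the root of their tree, using precision $5g$ on each forest edge. The root quantizes the sum with precision $5g$ and sends the result $F$ to all hubs of the tree.
>    - The hub of $t$ returns $Fv_t$ with precision $\lambda_t$. The decoded vector is $\hat\beta_t[J]$.
> 6. An agent with $\lambda_t=0$ in plan $\omega$ sets $\hat\beta_t[J_\omega]=0$.

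**Theorem 3.** Let Assumptions 1 and 2 hold, with $L\ge m$ and $R^2\le\tau^2L$. Then
$$\mathcal R(c')\le C\kappa\,\Phi(c),\qquad c'_e=C(c_e+m^4)\log m .$$

*Proof.* Scale so that $\tau^2L=1$. Then $a=R^2\le1$ and $\mathbb E\|\Xi\|^2\le2\kappa$. If $k_0>m$, then $\Psi\ge\psi(\mathcal V)=mR^2$, and the zero output suffices. Otherwise $\Psi\ge ak_0=r$, and we run Algorithm 2.

*Load.* All quantized vectors have norm at most $4m^2$. Step 2 uses $Cm^2g$ bits per link. By Lemma 4, plan $\omega$ uses at most $Cg(|J_\omega|\operatorname{load}_e(\omega)+m)$ bits on $e$. Now $|J_\omega|\le\pi_\omega L+1$ and $\operatorname{load}_e(\omega)\le2m^2$. Summing over the plans and applying Lemma 3 gives $Cg(c_e+m^4)$.

*Subspaces.* Let $Z=[z_1,\dots,z_m]$. Consider the event that step 1 changes nothing and that $\|x\|/2\le\|\Pi x\|\le2\|x\|$ on the column space of $Z$. By Markov's inequality and the Gaussian singular value bounds [21], it fails with probability at most $2\kappa/m^2+1/m$. Failure therefore contributes at most $C\kappa\le C\kappa\Psi$ to the total error.

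Condition on $Z,\Pi,Y$ in this event, and put $s=\|\Xi\|+1$. Then $\|z_t\|\le s$ and $\|Y-\Pi Z\|\le1$. Since $\operatorname{rank}B\le r$, we have $\sigma_{r+1}(Y_K)\le2\|\Xi\|+1$. For $P=V_KV_K^T$, it follows that
$$\|Z_K(I-P)\|\le2\|\Pi Z_K(I-P)\|\le2(\sigma_{r+1}(Y_K)+1)\le4s .$$
The matrix $Z_KP-B_K$ has rank at most $2r$ and norm at most $5s$. Hence
$$\|Z_KP-B_K\|_F^2\le50rs^2. \tag{4}$$

*Quantization.* Each row belongs to $J=J_\omega$ with probability $\pi_\omega$. Let $\hat Z$ have columns $\hat z_t$, and put $\Gamma=\hat Z-Z_K[J]$. Given $J$, the columns of $\Gamma$ are independent and centered. Therefore
$$\mathbb E\|\Gamma P\|_F^2=\sum_{t\in K}P_{tt}\,\mathbb E\|\Gamma_t\|^2\le r(\pi_\omega s^2+\delta^2).$$
The tree performs at most $m$ quantizations, each with error at most $\delta/m$. So $\|F-\hat ZV_K\|_F\le\delta$. Together with (4), this gives
$$\mathbb E\|FV_K^T-B_K[J]\|_F^2\le Cr(\pi_\omega s^2+\delta^2).$$
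The last quantization for agent $t$ has squared error at most
$$4^{-\lambda_t}\big(2\|\beta_t[J]\|^2+2\|Fv_t-\beta_t[J]\|^2+\delta^2\big).$$
An agent with $\lambda_t=0$ has squared error $\|\beta_t[J]\|^2$. Since $r=ak_0$, the total conditional expected error is at most
$$C\sum_\omega\big(\pi_\omega s^2a\operatorname{err}(\omega)+rm\delta^2\big)\le Cs^2\Psi .$$
Finally, $\mathbb Es^2\le6\kappa$. ∎

If $R^2>\tau^2L$, the same proof applies with $\tau^2$ replaced by $R^2/L$. This multiplies the risk bound by at most $R^2/(\tau^2L)$, the signal-to-noise ratio per hidden node.

### D. The logarithm is necessary

Let $\mathcal G$ be a line, $r=1$ and $H_t=\sqrt n\,I_L$. Assumption 2 then holds with $\kappa=C$. Scale so that $\tau=1$, and agent $t$ observes $\beta_t+\varepsilon_t$. Suppose that a protocol has risk at most $\gamma L/m$, where $\gamma\ge1$ and $R^2\ge40\gamma L/m$.

Let all $\beta_t$ equal a vector $u$ with i.i.d. entries of density $x_0^{-1}\cos^2(\pi x/(2x_0))$ on $[-x_0,x_0]$, where $x_0^2=40\gamma/m$. Fix the common randomness so that the Bayes risk is still at most $\gamma L/m$.

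For an interval $J$ of agents, let $Y_J$ consist of $u$, the noises outside $J$, and the bits crossing $\partial J$. Put $q=\lceil128\gamma\rceil$. If $|J|=q^j$ with $j\ge1$, let $J^\circ$ be $J$ with $q^{j-1}$ agents removed from each end. We write $\mathsf I$ for mutual information and $\mathsf H$ for entropy.

**Lemma 5** (Information at each scale)**.** If $j\ge1$ and $q^j\le m/(48\gamma)$, then
$$\sum_{|J|=q^j}\mathsf I(\varepsilon_{J^\circ};Y_J)\ge\frac{mL}{128\gamma}.$$

*Proof.* See Appendix E. ∎

We add up the scales by adapting the information-cost method for the streaming coin problem [22], [23].

**Theorem 4.** On the line with $r=1$ and $H_t=\sqrt n\,I_L$, let $\gamma\ge1$ and $R^2\ge40\gamma\tau^2L/m$. Every protocol with risk at most $\gamma\tau^2L/m$ satisfies
$$\sum_ec_e\ge\frac{mL}{128\gamma}\left\lfloor\frac{\log(m/(48\gamma))}{\log\lceil128\gamma\rceil}\right\rfloor .$$

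*Proof.* Let $b_i$ be the $i$-th transmitted bit. Let $Y_J^i$ be $Y_J$ with only the bits sent before time $i$ retained. It determines everything known to agents outside $J$ at that time. Thus bits entering $J$ contribute nothing to the chain rule, and
$$\mathsf I(\varepsilon_{J^\circ};Y_J)=\sum_{i:\ b_i\text{ leaves }J}\mathsf I(\varepsilon_{J^\circ};b_i\mid Y_J^i).$$

Suppose that $b_i$ goes from $t$ to $t+1$; the other direction is symmetric. The intervals of length $q^j$ that it leaves are $J_j=(t-q^j,t]$, as long as these fit in the line. Since $J_j^\circ\cap J_{j-1}=\emptyset$, the variable $Y^i_{J_{j-1}}$ determines both $Y^i_{J_j}$ and $\varepsilon_{J_j^\circ}$. Hence
$$\mathsf I(\varepsilon_{J_j^\circ};b_i\mid Y^i_{J_j})\le\mathsf H(b_i\mid Y^i_{J_j})-\mathsf H(b_i\mid Y^i_{J_{j-1}}).$$
The sum over $j\ge1$ telescopes to at most 1. So each bit contributes at most 1 over all intervals and scales, and Lemma 5 gives the claim. ∎

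To compare with Theorem 3, fix $\gamma\ge2$, and take $m\ge40\gamma$ and $L\ge m^4$. Set
$$R^2=40\gamma\tau^2L/m,\qquad c_e=L\lceil\log40\gamma\rceil.$$
Every nontrivial partition has value at most $mR^24^{-c_e/L}\le\tau^2L$, so $\Phi(c)\le2\tau^2L/m$. By Theorem 4, risk $(\gamma/2)\Phi(c)$ requires multiplying the budgets by $\Omega_\gamma(\log m)$. Thus the factor $\log m$ in Theorem 3 is optimal, whatever constant is allowed in the risk.

## IV. Communication Load on Typical Networks

### A. Critical load

Let every link have the same budget $b$. Constants in this section may depend on the fixed parameters $D$, $h_0$ and $\alpha$.

| Network | Critical load $b^*$ |
|---|---|
| Ring | $rL$ |
| $D$-dimensional torus with equal sides | $r^{1/D}L$ |
| Star (master-slave) | $L$ |
| $\Delta$-regular graph with edge expansion at least $h_0\Delta$ | $L/\Delta$ |

**Corollary 1.** On these networks, $b\le b^*$ implies $\mathcal R\ge a/C$, the order of the local risk. If Assumption 2 holds and $b\ge C\Lambda\lceil b^*\rceil\log m$, then
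$$\mathcal R\le C\kappa\min\{R^2,\ \tau^2r(1+L/m)\},$$
which is within a factor $C\kappa$ of the centralized minimax risk.

*Proof.* Partition a torus, including the ring, into boxes with sides between $\lceil r^{1/D}\rceil$ and $2\lceil r^{1/D}\rceil$. Each box has between $r$ and $Cr$ agents, and at most $Cr^{1-1/D}$ boundary links. In the other networks use singletons, omitting the center of the star. For $b\le b^*$, these sets give $\Psi\ge ma/C$, and Theorem 1 applies.

Conversely, every $S$ with $|S|\le m/2$ has at least $L\rho(S)/(Cb^*)$ boundary links. For the torus this follows from the isoperimetric inequality $|\partial S|\ge|S|^{1-1/D}/C$ [24]. With budgets $C\lceil b^*\rceil\log m$, the exponential factor of each such set in (2) is at most $m^{-2}$. At most one part is larger, so $\Psi\le2\psi(\mathcal V)$. Now apply Theorem 2. The centralized lower bound is Theorem 1 with the trivial partition. ∎

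The methods of [1], [7], [8] send $rL$ real numbers per link in each iteration. For $L\ge r^2$ and bounded $\kappa$, one such iteration already exceeds the critical load by a factor $\sqrt r$ on a two-dimensional torus, and by a factor $r$ on a bounded-degree expander. Up to logarithms, Algorithm 1 removes these factors.

### B. Optimal number of hidden nodes

We return to the width trade-off observed in [1], in an idealized model with orthonormal hidden features. Agent $t$ observes $\beta_{t,l}+n^{-1/2}\varepsilon_{t,l}$ for all $l\ge1$, where $n\ge1$. The weight sequences span at most $r$ dimensions. For a fixed $\alpha>0$, they satisfy $\sum_{l\ge j}\beta_{t,l}^2\le j^{-2\alpha}$ for all $j\ge1$. On the $D$-dimensional torus, put
$$L_0=\lceil n^{1/(2\alpha+1)}\rceil,\qquad L_1=\lceil(nm/r)^{1/(2\alpha+1)}\rceil,\qquad L^*=\min\big\{L_1,\max\{L_0,\lceil b/r^{1/D}\rceil\}\big\}.$$

**Corollary 2.** In this model, let $r^2\le L_0$. Every protocol with $b$ bits per link has risk at least $(r/n+(L^*)^{-2\alpha})/C$. This rate is attained by keeping the first $L^*$ features and using $b\cdot\operatorname{polylog}(mn)$ bits per link.

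*Proof.* For every $L\ge r$, the class contains $\Theta$ with $R=L^{-\alpha}$. Corollary 1 with $L=\max\{L_0,\lceil b/r^{1/D}\rceil\}$ gives the lower bound $L^{-2\alpha}/C$. Theorem 1 gives $L_1^{-2\alpha}/C$ with $L=L_1$, and $r/(Cn)$ with $L=r$.

For the upper bound, truncation costs at most $(L^*)^{-2\alpha}$. If $L^*=L_0$, local estimation adds $L_0/n\le CL_0^{-2\alpha}$. Otherwise $r^{1/D}L^*\le2b$. Corollary 1 with $R=1$ then adds at most $C(r/n+rL^*/(nm))$, and $rL^*/(nm)\le C(L^*)^{-2\alpha}$. ∎

In this model, adjusting the width is therefore an optimal way to trade communication for accuracy, up to logarithms.

## V. Conclusions

Under Assumption 2 with bounded $\kappa$, the partition formula (2) governs shared-subspace learning on every undirected network. It is attained with polylogarithmically larger budgets when $L\ge r^2$. For wide hidden layers with bounded signal-to-noise ratio per node, the worst-case enlargement is $\Theta(\log m)$. Our protocols use knowledge of the network and do not limit the number of rounds. The bounds need not match when $n<L$ and $\sigma\ll R$, since $\kappa$ is then large.

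## Appendix A: Proof of Proposition 1

(a) Use least squares when $H_t^TH_t\succeq nI/2$, and zero otherwise. The columns of the second kind contribute at most $\tau^2|S|$ in expected squared Frobenius norm. Given the designs, the other columns of $\Xi$ are independent centered Gaussians with covariance at most $2\tau^2I$. Adding independent Gaussians to reach this covariance can only increase the expected squared norm. That quantity is then at most $C\tau^2(L+|S|)$ [21].

(b) Put $z_t=H_t^TT_t/n$, $\xi_t=z_t-\beta_t$, $\nu^2=\sigma^2+R^2$ and $s_t=\max\{1,\|T_t\|/(\nu\sqrt n)\}$. For a unit vector $u$, Bernstein's inequality gives
$$\mathbb P(|\langle\xi_t,u\rangle|>x\nu)\le2e^{-n\min\{x^2,x\}/C}.$$
Also $|\langle\xi_t,u\rangle|/s_t\le\nu(1+\|H_tu\|/\sqrt n)$. Use the first bound for $x\le C$ and the second for larger $x$. Then $\zeta_t=\xi_t/s_t$ satisfies
$$\mathbb P(|\langle\zeta_t,u\rangle|>x\nu)\le2e^{-nx^2/C}\quad\text{for all }x>0.$$

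In particular, $\|\mathbb E\zeta_t\|\le C\nu/\sqrt n$. The net bound for independent centered sub-Gaussian columns [21] yields $(\mathbb E\|\zeta_S\|^4)^{1/2}\le C\nu^2(L+|S|)/n$. A union bound gives $(\mathbb E\max_ts_t^4)^{1/2}\le C(1+n^{-1}\log m)$. Since $\|\Xi_S\|\le\|\zeta_S\|\max_ts_t$, the Cauchy-Schwarz inequality completes the proof. ∎

## Appendix B: Proof of Lemma 1

Call a bottleneck small if it has fewer than $k_0$ agents, and large otherwise. The maximal small bottlenecks are disjoint, and each contributes at least $a|S|/4$ to the sum in (2). So the clusters of all small bottlenecks cost at most $4\Psi$.

The large bottlenecks, if any, form a tree under inclusion. If it has $p$ leaves, then $pak_0\le4\Psi$. At most $2p$ nodes have either no child or several children. Their clusters cost at most $8\Psi$.

The remaining nodes form at most $2p$ chains. If $S$ has the single child $S'$, its cluster lies in the ring $S\setminus S'$. These rings are disjoint. Along each chain, merge consecutive rings into a band, and close the band as soon as it has at least $k_0$ agents. Each chain leaves at most one unfinished band, so unfinished bands cost at most $8\Psi$.

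The clusters in a closed band cost at most $2ak_0$, since those before its last ring have fewer than $k_0$ agents in total. The band is a difference of two bottlenecks, so its boundary budget is at most $2Lr$. It therefore contributes at least $ak_0/16$ to the sum in (2). Closed bands thus cost at most $32\Psi$, and the total is at most $52\Psi$. ∎

## Appendix C: Proof of Lemma 2

Scale so that $\tau=1$. Replace $z_t$ by zero if $\|z_t\|>2N^2$. By Assumption 2, this affects some agent with probability at most $\kappa/N^2$. Round all entries to multiples of $\epsilon=N^{-C_0}$, for a large constant $C_0$. Call the resulting $L\times|K|$ matrix $Z$, and note that $\|Z\|\le N^4$.

*Protocol.* Split $K$ into consecutive groups with between $r$ and $2r-1$ agents. Split the rows into slices $J_1,\dots,J_r$ of size at most $\lceil L/r\rceil$. For $i\le r$, the $i$-th agent of each group receives slice $J_i$ of all columns in its group.

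We run a noisy power method, in the spirit of [25]:
$$Y_{j+1}=ZZ^TQ_j+E_j,\qquad Q_j=Y_j\big((Y_j^TY_j)^{\dagger}\big)^{1/2}.$$
Here $Y_0$ is a common $L\times r$ standard Gaussian matrix, so everyone knows $Q_0$. The matrix $Q_jQ_j^T$ projects onto the range of $Y_j$. The $i$-th agent of every group holds $Y_j[J_i]$. One iteration has three steps.

1. For $j\ge1$, each group sums $Y_j[J_i]^TY_j[J_i]$ exactly, passing partial sums along its first $r$ agents and the total back. The $i$-th agent computes $Q_j[J_i]$.
2. In the same way, each group $S$ computes $Q_j^TZ_S$, rounding each summand to multiples of $\epsilon$.
3. The $i$-th agents sum the rounded matrices $Z_S[J_i](Q_j^TZ_S)^T$ along the groups and pass the total back. This total is $Y_{j+1}[J_i]$.

After $q=\lceil11\log N\rceil$ iterations, perform steps 1 and 2 once more. Then send each agent the rounded slices of its column of $Q_qQ_q^TZ$.

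Each agent handles $O(L+r^2)$ numbers per iteration. They are multiples of $\epsilon$ or $\epsilon^2$ of magnitude $N^{O(1)}$, so each takes $O(\log N)$ bits. This proves the communication claims. Since $\|Q_j\|\le1$, both $\|E_j\|$ and the final rounding error in Frobenius norm are at most $N^{C_1}\epsilon$, with $C_1$ independent of $C_0$.

*Accuracy.* Suppose that no $z_t$ was replaced, and put $s=\|\Xi_K\|+1$. Then $\sigma_{r+1}(Z)\le\|Z-B_K\|\le s$. Split a basis of left singular vectors of $Z$ as $[U_1,U_2,U_3]$. Here $U_1$ corresponds to singular values above $2s$, and $[U_1,U_2]$ to the first $r$. Let $\Sigma_1,\Sigma_2,\Sigma_3$ be the corresponding diagonal blocks of eigenvalues of $ZZ^T$.

The least singular value of an $r\times r$ standard Gaussian matrix is at most $x$ with probability at most $r^{3/2}x$. Indeed, some column must then lie within $x\sqrt r$ of the span of the others. Hence, except with probability $2/N^2$,
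$$\sigma_{\min}([U_1,U_2]^TY_0)\ge N^{-4},\qquad\|Y_0\|\le N^2.$$

Assume these inequalities, and suppose that $U_1$ is nonempty. Choose $C_0$ so that $\eta:=N^{C_1+6}\epsilon\le N^{-5}/(8q)$. We claim that for $j\le q$, the range of $Y_j$ contains the columns of a matrix
$$X=U_1+U_2W_2+U_3W_3,\qquad \|W_2\|\le4j\eta,\quad\|W_3\|\le2^{-j}N^6+4\eta .$$
For $j=0$ this follows from the preceding inequalities, with $W_2=0$.

Given such an $X$, put $F=E_jQ_j^TX\Sigma_1^{-1}$. Since $\|X\|\le3N^6$ and $\Sigma_1\succeq4I$, we have $\|F\|\le\eta$. Take
$$X'=Y_{j+1}Q_j^TX\Sigma_1^{-1}(I+U_1^TF)^{-1}.$$
Then $U_1^TX'=I$. Using $\|\Sigma_2\|\|\Sigma_1^{-1}\|\le1$ and $\|\Sigma_3\|\|\Sigma_1^{-1}\|\le1/4$, we obtain
$$\|W_2'\|\le\frac{\|W_2\|+\eta}{1-\eta}\le\|W_2\|+4\eta,\qquad 
\|W_3'\|\le\frac{\|W_3\|/4+\eta}{1-\eta}\le\frac{\|W_3\|}2+2\eta .$$
This proves the claim.

At $j=q$, it gives $\|(I-Q_qQ_q^T)U_1\|\le N^{-4}$. Thus $\|(I-Q_qQ_q^T)Z\|\le1+2s\le3s$, which also holds if $U_1$ is empty. The matrix $Q_qQ_q^TZ-B_K$ has rank at most $2r$ and norm at most $4s$. Its squared Frobenius norm is therefore at most $32rs^2$.

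The excluded events contribute at most $4R^2|K|(\kappa+2)/N^2\le C\kappa|K|$. Assumption 2 completes the proof. ∎

## Appendix D: Proof of Lemma 3

Put $w_e=c_e/L$ and $\phi=\Psi/a$, so that $\phi\ge k_0\ge r$. It suffices to find, for every choice of positive link lengths $\ell_e$, one plan with
$$\operatorname{err}(\omega)+\sum_e\ell_e\operatorname{load}_e(\omega)\le C(\phi+\langle\ell,w\rangle). \tag{5}$$
Indeed, there are finitely many plans. If no mixture satisfied the required bounds, a nonnegative vector would strictly separate their convex hull from $\{x:x\le C(\phi,w)\}$. Perturbing this vector to be positive and normalizing it would contradict (5). Carathéodory's theorem reduces the support to $|\mathcal E|+2\le m^2$ plans.

Problem (5) is of rent-or-buy type [26]. We combine uncrossing, the random partitions of [27] with variable radii, the center selection of [28], and moat packing [29]. Let $d$ be the shortest-path metric defined by $\ell$.

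*Step 1: Discarding agents.* Start with $V_0=\emptyset$. While some set $S$ satisfies
$$|S|<k_0,\qquad |S\setminus V_0|\ge r,\qquad w(\partial S)\le r,$$
add its agents to $V_0$. At most $|V_0|/r$ sets are chosen.

Cut functions satisfy
$$w(\partial(S\setminus S'))+w(\partial(S'\setminus S))\le w(\partial S)+w(\partial S').$$
So if two chosen sets overlap, the overlap can be removed from one of them without increasing its boundary. Repeating this makes the sets disjoint and preserves their union. Those with fewer than $r/2$ agents cover at most half of $V_0$. Each of the others has $w(\partial S)\le2\rho(S)$. Hence $|V_0|\le32\phi$.

Set $\lambda_t=0$ on $V_0$, and call the other agents *active*. If fewer than $r$ are active, then $m\le33\phi$, and the plan without hubs satisfies (5). Otherwise, call a set *heavy* if it has at least $r$ active agents. By the stopping rule, a heavy set with $w(\partial S)\le r$ has at least $k_0$ agents. Splitting according to whether $w(\partial S)\le r$, we find that disjoint heavy sets with prices $0\le p_S\le\theta:=k_0/r$ satisfy
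$$r\sum_Sp_S\le4\phi+\sum_Sp_S\,w(\partial S). \tag{6}$$

*Step 2: Cost of access.* For $x\in\mathcal V$, let $s_x$ be the least radius at which the closed ball about $x$ is heavy. This function is 1-Lipschitz. Put $f(p)=\inf_{y\ge0}(4^{-y}+py)$. We show that
$$\sum_{t\text{ active}}f(s_t/g)\le\phi+150\langle\ell,w\rangle. \tag{7}$$

Draw $\zeta$ uniformly from $[1/8,1/4]$, and order $\mathcal V$ uniformly at random. Assign each $x$ to the first center $u$ with $d(u,x)\le\zeta s_u$. The part $S$ of center $u$ has $j\le r$ active agents, and its members satisfy $3s_u/4\le s_x\le5s_u/4$. Give it the price $p=2s_u/g$, so that $s_x/g\le p\le3s_x/g$ for each member $x$. If $j\ge1$, then $j\le\rho(S)$, and
$$jf(p)\le j\,4^{-w(\partial S)/j}+p\,w(\partial S)\le\min\{|S|,k_0\}\,4^{-w(\partial S)/\rho(S)}+p\,w(\partial S).$$
After summing over the parts and taking expectations, (7) follows from
$$(s_x+s_y)\,\mathbb P(x,y\text{ are separated})\le50g\,d(x,y). \tag{8}$$

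If $d(x,y)\ge s_x/2$, then $s_x+s_y\le5d(x,y)$, and (8) holds. Otherwise $s_x/2\le s_y\le3s_x/2$. Every center whose ball can meet $\{x,y\}$ then has $s_u\ge2s_x/5$. Sort these centers by increasing $\min\{d(u,x),d(u,y)\}/s_u$.

Separation occurs only if the first ball that meets $\{x,y\}$ contains exactly one of them. For the $i$-th sorted center to do this, $\zeta$ must lie in an interval of length at most $d(x,y)/s_u$. That center must also precede the previous $i-1$ in the random order. The probability is at most $20d(x,y)/(is_x)$. Since $\sum_{i\le m}1/i\le g$, this proves (8).

*Step 3: Hubs.* Scan the active agents by increasing $s_t$. Make $t$ a hub if $d(t,u)>2s_t+2s_u$ for every earlier hub $u$. Every active $t$ is then within $4s_t$ of a hub, and we use a shortest path as its access path.

Rounding $y$ down in the definition of $f$ and capping it at $g$ shows that some $\lambda_t\in\{0,\dots,g\}$ satisfies
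$$4^{-\lambda_t}+4\lambda_ts_t/g\le4f(s_t/g)+4^{-g}.$$
By (7) and Step 1, the precision and access terms in (5) are at most $C(\phi+\langle\ell,w\rangle)$.

Now draw $\zeta$ uniformly from $[1,2]$. The balls of radius $\zeta s_u$ about the hubs are disjoint and heavy. Give them prices $\min\{s_u,\theta\}$. An endpoint of a link $e$ can belong to the ball of at most one hub $u$. If $s_u>0$, that ball contains it but not the other endpoint with probability at most $\ell_e/s_u$. Thus (6) gives
$$r\sum_{u\text{ hub}}\min\{s_u,\theta\}\le4\phi+2\langle\ell,w\rangle. \tag{9}$$

*Step 4: The forest.* Let $\nu(x)$ be the number of components when hubs at distance at most $x$ are joined. Run Kruskal's algorithm on the hubs up to distance $\theta$, and realize its edges by shortest paths. The forest has $\nu(\theta)$ trees and length $\int_0^\theta(\nu(x)-\nu(\theta))\,dx$. Its contribution to (5) is therefore $r\int_0^\theta\nu(x)\,dx$.

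Draw $x$ uniformly from $(0,\theta)$, and take the closed $x/2$-neighbourhood of each component. These sets are disjoint. Each is heavy unless its component is a single hub with $2s_u>x$, because a hub joined to another hub has $2s_u<x$. By (9), the exceptional components contribute at most $8\phi+4\langle\ell,w\rangle$.

Give the heavy neighbourhoods price $\theta$. Suppose that one of them contains an endpoint $v$ of $e$ but not the other endpoint. If $d_v$ is the distance from $v$ to its nearest hub, then $d_v\le x/2<d_v+\ell_e$. This has probability at most $2\ell_e/\theta$ for each endpoint. By (6), the heavy neighbourhoods contribute at most $4\phi+4\langle\ell,w\rangle$. This proves (5). ∎

## Appendix E: Proof of Lemma 5

Some agent $t_0$ has error $X=\hat\beta_{t_0}-u$ with $\mathbb E\|X\|^2\le\gamma L/m$. Let $p$ be the prior density, whose Fisher information is $\pi^2/x_0^2$ per coordinate. Integration by parts in $u$, as in the van Trees inequality [30], gives
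$$\mathbb E\Big\langle X,\ \nabla\ln p(u)+\sum_t\varepsilon_t\Big\rangle=L .$$
By Cauchy-Schwarz, the prior term is at most $\pi L/\sqrt{40}<L/2$. Writing $S_J=\sum_{t\in J}\varepsilon_t$, we obtain $\mathbb E\langle X,S_{\mathcal V}\rangle\ge L/2$.

Put $\mu_J=\mathbb E[S_J\mid Y_J]$. Given $u$, fixing the bits on $\partial J$ restricts $(\varepsilon_J,\varepsilon_{J^c})$ to a product set. Hence $\mu_J$ depends only on $u$ and those bits. If $J$ and $J'$ are disjoint, then $Y_J$ determines $\mu_{J'}$, and $Y_{J'}$ determines $S_J$. Therefore
$$\mathbb E\langle\mu_J,\mu_{J'}\rangle=\mathbb E\langle S_J,\mu_{J'}\rangle=\mathbb E\langle S_J,S_{J'}\rangle=0 .$$

Let $k=q^j$. Take the intervals of length $k$ that avoid $t_0$ and start in a fixed residue class modulo $k$. They leave at most $3k$ agents uncovered. These agents contribute at most $L\sqrt{3\gamma k/m}\le L/4$ to $\mathbb E\langle X,S_{\mathcal V}\rangle$. For each chosen interval, $Y_J$ determines $X$. Thus
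$$\frac L4\le\mathbb E\Big\langle X,\sum_J\mu_J\Big\rangle\le\Big(\frac{\gamma L}m\sum_J\mathbb E\|\mu_J\|^2\Big)^{1/2}.$$
Summing over the $k$ residue classes gives
$$\sum_{|J|=k}\mathbb E\|\mu_J\|^2\ge\frac{kmL}{16\gamma}.$$

Let $v_J=\mathbb E\|\mathbb E[S_{J^\circ}\mid Y_J]\|^2$. Since $|J\setminus J^\circ|=2k/q$, we have $\mathbb E\|\mu_J\|^2\le2v_J+4kL/q$. There are at most $m$ intervals and $q\ge128\gamma$, so $\sum_Jv_J\ge kmL/(64\gamma)$. Finally, the Gaussian rate-distortion bound gives
$$\mathsf I(\varepsilon_{J^\circ};Y_J)\ge-\frac L2\log\Big(1-\frac{v_J}{|J^\circ|L}\Big)\ge\frac{v_J}{2k}.$$
Summing over $J$ proves the lemma. ∎
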